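# Examples per Task in Improper Agnostic Metalearning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how few examples per task suffice to benefit from a shared representation when tasks are plentiful and no model is assumed to fit the data. For representations $\Phi$ and task-specific heads $\Psi$, known guarantees for excess risk $\varepsilon$ need order $\log|\Psi|/\varepsilon^2$ examples per task, as many as it takes to learn a head. We show that the worst-case threshold is $\Theta(\log|\Psi|/\varepsilon)$ when the final choice of representation may be postponed until a new task arrives and $|\Psi|\ge\mathrm{poly}(1/\varepsilon)$. Above this threshold, a two-level multiplicative update makes the sample cost of a new task independent of $\Phi$. Below it, a new task can require $\Omega(\log|\Phi|/\varepsilon^2)$ examples however many tasks were seen before. For halfspaces over $d$-dimensional linear representations, we reduce the known per-task requirement from $\tilde O(d/\varepsilon^2)$ to $\tilde O(d/\varepsilon)$. The saving uses exponentially many tasks, and we prove that exponentially many are necessary in general.

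## 1 Introduction

Many applications provide a large number of related datasets, each too small to support an accurate model. A service may have many users but only a few labelled records from each. Metalearning uses such *upstream* tasks to reduce the data needed on a new, *downstream* task.

The standard model [4] draws tasks independently from an unknown environment. Its benchmark is the best single representation, followed by the best head for each task. Aliakbarpour et al. [1] ask for the smallest number of examples per task that makes metalearning possible with finitely many tasks. For halfspaces over $d$-dimensional linear representations, they show that the answer is $d+2$ in the realizable case. In the agnostic case, both their proper and their improper learners use $\tilde O(d/\varepsilon^2)$ examples per task.

The dependence on $1/\varepsilon^2$ has a simple cause. These analyses need enough data within a task to select a head, or to estimate its risk, to accuracy $\varepsilon$. Averaging over more tasks does not remove the overfitting within each one.

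We determine the agnostic threshold for general finite classes, for learners that may keep several candidate representations. Our analysis uses the expected weight that a multiplicative update gives to a hypothesis. An advantage of $\varepsilon$ multiplies this expectation by $(1+\varepsilon)^n$ over $n$ examples, even when a typical sample does not reveal the advantage. Pooling tasks gives access to the expectation.

**Contributions.** Write $k=\ln|\Psi|$.

- For every bounded loss, $O(k/\varepsilon)$ examples per upstream task suffice. The downstream task then needs $O(k/\varepsilon^3)$ examples, whatever the size of $\Phi$.
- We prove a matching $\Omega(k/\varepsilon)$ lower bound for $k\ge C\ln(1/\varepsilon)$, valid for any number of tasks. We also bound from below the number of tasks needed to beat $k/\varepsilon^2$.
- We extend the upper bound to VC classes of heads and to linear representations.
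- We give a trade-off between upstream and downstream sample sizes that connects our bound to the classical one.

## 2 Related Work

**Multitask Representation Learning.** Baxter [4] and Maurer et al. [14] analyse empirical risk minimization across tasks. For finite classes, such arguments give error of order $\sqrt{\ln|\Phi|/T}+\sqrt{k/n}$ from $T$ tasks with $n$ examples each. Alquier et al. [3] use exponential weights over representations and inherit the regret of a within-task learner. Faster rates are known for well-specified models with diverse tasks [9, 18]. We obtain a $k/n$ term without these assumptions.

**Metalearning with Few Examples per Task.** The closest work is [1]. Alon et al. [2] characterize the per-task requirements of proper empirical risk minimizers in the realizable case, and leave the agnostic case for future work. Tian et al. [17] obtain a related $1/n$ rate for estimating a population of Bernoulli parameters.

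**Multiplicative Updates.** Our inner update is the Prod rule [8], in the centred form of [10, 13]. Comparison with a quantile of the prior also appears in [13]. The outer update has the form of Soft-Bayes [15]. The new step is to combine them through the expected weight, where regret analyses use its logarithm.

**Moment Matching.** Our lower bounds use Chebyshev extrapolation, as in [20], and signed mixture representations of exchangeable laws [12]. Lemma 1 is a bounded indistinguishability statement in the sense of [6]. It is related to approximate degree lower bounds for DNF formulas [7, 16], which also use small corrections to obtain exact identities.

**Summary.** Earlier distribution-free guarantees for general classes either assume realizability or use enough examples to learn a head on each task. We identify the per-task threshold when neither holds.

## 3 Preliminary

**Tasks.** A hypothesis is a pair $g=(\phi,\psi)\in\Phi\times\Psi$, with loss $\ell(g;z)\in[0,1]$ on an example $z$. A task is a distribution $P$ over examples. Write
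$$L_P(g)=\mathbb E_{z\sim P}\,\ell(g;z),\qquad R_P(\phi)=\inf_{\psi\in\Psi}L_P(\phi,\psi).$$
For a distribution $w$ over hypotheses, $L_P(w)$ is the average risk under $w$.

**Environments.** An environment $Q$ is an arbitrary distribution over tasks. Its benchmark is
$$\mathrm{OPT}=\inf_{\phi\in\Phi}\mathbb E_{P\sim Q}R_P(\phi).$$
For infinite classes we make the usual measurability assumptions.

### 3.1 Metalearning with Shared Representations

Draw $P_1,\dots,P_T,P$ independently from $Q$. An $(n,T,N)$-learner receives $n$ independent examples from each $P_t$ and $N$ from $P$. It returns a possibly random hypothesis $\hat g\in\Phi\times\Psi$. Its *excess risk* is $\mathbb E L_P(\hat g)-\mathrm{OPT}$.

A proper metalearner fixes its representation before seeing the downstream sample. We allow improper metalearners, which need not do so. The final hypothesis always belongs to $\Phi\times\Psi$.

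### 3.2 Role of the Downstream Sample Size

Without upstream data, empirical risk minimization succeeds with $N=O(\ln(|\Phi||\Psi|)/\varepsilon^2)$. The purpose of upstream data is to remove the dependence on $\Phi$. We therefore ask for the smallest $n$ that permits a finite $T$ and a value of $N$ independent of $\Phi$.

> **Algorithm 1: Two-Level Prod**
>
> **Require:** examples $z_{t,i}$ for $t\le T$ and $i\le n$.
>
> 1. Let $\rho_1$ be uniform on $\Phi$, and let $\gamma=2^{-n}$.
> 2. For $t=1,\dots,T$:
>    - Set $w_{t,0}(\phi,\psi)=\rho_t(\phi)/|\Psi|$.
>    - For $i=1,\dots,n$, set $\bar\ell_{t,i}=\sum_g w_{t,i-1}(g)\ell(g;z_{t,i})$ and
>      $$w_{t,i}(g)=w_{t,i-1}(g)\big(1+\bar\ell_{t,i}-\ell(g;z_{t,i})\big).$$
>    - Set $\rho_{t+1}(\phi)=(1-\gamma)\rho_t(\phi)+\gamma\sum_\psi w_{t,n}(\phi,\psi)$.
> 3. Draw $\tau$ uniformly from $[T]$. Draw a list $\mathcal L$ of $m=n^22^n$ representations independently from $\rho_\tau$.
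> 4. On the downstream sample, return an empirical risk minimizer over $\mathcal L\times\Psi$.

## 4 Upstream Learning from Short Tasks

### 4.1 The Two-Level Prod Algorithm

Each factor in the inner update lies in $[0,2]$ and has mean one under $w_{t,i-1}$. Hence every $w_{t,i}$ and $\rho_t$ is a probability distribution. Define
$$W_t(g)=\prod_{i=1}^n\big(1+\bar\ell_{t,i}-\ell(g;z_{t,i})\big),\qquad G_t(\phi)=\frac1{|\Psi|}\sum_\psi W_t(\phi,\psi).$$
Both lie in $[0,2^n]$. The quality of the list is governed by the quantile
$$b(P,\rho)=\min\big\{u:\ \rho\{\phi:R_P(\phi)\le u\}\ge 2^{-n}/n\big\}.$$

### 4.2 Theoretical Results

We begin with finite classes, each of size at least two.

**Theorem 1.** *Run Algorithm 1 with $T\ge2^n\ln|\Phi|$.*

*(a) For every dataset and every $\phi\in\Phi$,*
$$\frac1T\sum_{t=1}^TG_t(\phi)\le6.$$

*(b) For every $t$ and $g$, let $\Delta=\max\{0,\ b(P_t,\rho_t)-L_{P_t}(g)-1/n\}$. Then*
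$$2^{n\Delta}\le1+\mathbb E[W_t(g)\mid P_t,\rho_t].$$

*(c) For every environment,*
$$\mathbb E\min_{\phi\in\mathcal L}R_P(\phi)\le\mathrm{OPT}+\frac{\log_2|\Psi|+5}{n}.$$
*Step 4 adds at most $\sqrt{\ln(m|\Psi|)/(2N)}$ to this risk. In particular, $n=O(k/\varepsilon)$ and $N=O(k/\varepsilon^3)$ give excess risk at most $\varepsilon$.*

For the converse we use the *coordinate problem*: $\Phi=[J]$, $\Psi=[K]$, examples are matrices $z\in\{0,1\}^{J\times K}$, and $\ell((j,h);z)=z_{j,h}$. This is also a binary classification problem. Take a uniform label $y\in\{\pm1\}$ and the input $x_{j,h}=y(-1)^{z_{j,h}}$. A representation selects a row, and a head predicts with one entry of that row.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le c$, $J\ge C$, $K\ge\varepsilon^{-C}$ and $k=\ln K$. Suppose $N\le c\ln J/\varepsilon^2$. In each case below, every $(n,T,N)$-learner for the coordinate problem has excess risk greater than $\varepsilon$ in some environment.*

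*(a) $n\le ck/\varepsilon$, and $T$ is arbitrary.*

*(b) $n\le ck/\varepsilon^2$, and $T\le\exp\!\big(ck\,(k/(n\varepsilon^2))^{1/3}\big)\ln J$.*

**Remarks.** Theorem 1(a) shows that pooling keeps the average score of every representation bounded. Part (b) shows that a representation which beats the quantile by much more than $k/n$ would have a large score. Part (c) combines them.

Theorem 2(a) shows that $k/\varepsilon$ is the threshold up to constants. When $J\ge K$, shorter tasks cannot improve on learning from scratch by more than a constant factor. Theorem 2(b) shows that working at the threshold requires $\exp(\Omega(k/\varepsilon^{1/3}))\ln|\Phi|$ tasks, while our algorithm uses $\exp(O(k/\varepsilon))\ln|\Phi|$. All proofs are in the appendix.

### 4.3 Bounds for Infinite Hypothesis Classes

For binary classification, a few inputs from each task reduce the heads to a finite set. A preliminary batch of tasks does the same for linear representations.

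**Theorem 3.** *Let $0<\varepsilon<1/2$ and use the zero-one loss. Excess risk $\varepsilon$ is achievable in every environment with*
$$n=O\!\left(\frac{d\log(1/\varepsilon)}{\varepsilon}\right),\qquad N=O\!\left(\frac{d\log(1/\varepsilon)}{\varepsilon^3}\right)$$
*in each of the following settings.*

*(a) $\Phi$ is finite, $\Psi$ has VC dimension $d\ge1$, and $T=\lceil2^n\ln|\Phi|\rceil$.*

*(b) $\Phi$ consists of all linear maps $\mathbb R^D\to\mathbb R^d$, $\Psi$ consists of all affine halfspaces, and $T=D\,2^{O(n)}$.*

The input distribution may vary arbitrarily between tasks. Since VC dimension is at most $\log_2|\Psi|$, Theorem 2(a) shows that the bound on $n$ in (a) is optimal in the worst case up to its logarithm, for $d\ge C\log(1/\varepsilon)$.

### 4.4 Bounds under a Smaller Downstream Budget

A smaller step size exchanges upstream examples for downstream ones.

**Theorem 4.** *For finite classes and $0<\varepsilon\le\eta\le1/2$, excess risk $\varepsilon$ is achievable in every environment with*
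$$n=O\!\left(\frac{k}{\eta\varepsilon}\right),\qquad N=O\!\left(\frac{\eta k}{\varepsilon^3}+\frac{\log(1/\varepsilon)}{\varepsilon^2}\right),\qquad T=\lceil2^n\ln|\Phi|\rceil.$$

For $k\ge\ln(1/\varepsilon)$, the choice $\eta=\varepsilon$ recovers the classical sizes $n,N=O(k/\varepsilon^2)$.

## 5 Conclusion

For general finite classes with $k\ge C\ln(1/\varepsilon)$, removing the downstream cost of an unknown representation takes $\Theta(k/\varepsilon)$ examples per task. This is a factor $1/\varepsilon$ fewer than agnostic learning of a single head requires.

Several questions remain. We have not determined the optimal $T$ and $N$ at the threshold. Our lower bound is a worst case over classes, so it does not establish optimality for halfspaces. It also does not cover binary classification learners whose final predictor lies outside $\Phi\times\Psi$.

**Table 1.** Examples per upstream task.

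| Result | Setting | $n$ |
|---|---|---|
| Theorem 1 | Agnostic, finite classes, improper | $O(k/\varepsilon)$ |
| Theorem 2 | Same, $k\ge C\ln(1/\varepsilon)$, any $T$ | $\Omega(k/\varepsilon)$ |
| Theorem 3(b) | Agnostic, halfspaces, improper | $\tilde O(d/\varepsilon)$ |
| Multitask ERM [4, 14] | Agnostic, finite classes, proper | $O(k/\varepsilon^2)$ |
| Aliakbarpour et al. [1] | Agnostic, halfspaces, proper or improper | $\tilde O(d/\varepsilon^2)$ |
| Aliakbarpour et al. [1] | Realizable, halfspaces, proper | $d+2$ |

## Appendix A. Proof of Theorem 1a

The outer update is $\rho_{t+1}(\phi)=\rho_t(\phi)(1+x_t)$, where $x_t=\gamma(G_t(\phi)-1)\in[-1/2,1]$. We have $\ln(1+x)\ge x/2$ on $[0,1]$ and $\ln(1+x)\ge2x$ on $[-1/2,0]$. In both cases,
$$\ln(1+x_t)\ge\gamma G_t(\phi)/2-2\gamma.$$
Also $\sum_t\ln(1+x_t)=\ln(\rho_{T+1}(\phi)/\rho_1(\phi))\le\ln|\Phi|$. Therefore
$$\frac1T\sum_tG_t(\phi)\le4+\frac{2\ln|\Phi|}{\gamma T}\le6.\qquad\blacksquare$$

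## Appendix B. Proof of Theorem 1b

Condition on $P_t$ and $\rho_t$, and write $b=b(P_t,\rho_t)$. The set $\{\phi:R_{P_t}(\phi)<b\}$ has $\rho_t$-mass less than $2^{-n}/n$. Each update at most doubles a weight, so this set has mass at most $1/n$ under every $w_{t,i}$. Hence, **on every sample path**,
$$L_{P_t}(w_{t,i})\ge b-1/n.$$

The claim is immediate if $\Delta=0$. Otherwise, given the first $i-1$ examples, the $i$th factor of $W_t(g)$ has expectation
$$1+L_{P_t}(w_{t,i-1})-L_{P_t}(g)\ge1+\Delta.$$
The factors are nonnegative, so iterated conditioning gives $\mathbb EW_t(g)\ge(1+\Delta)^n$. Finally, $1+\Delta\ge2^\Delta$ for $\Delta\in[0,1]$. ∎

This argument does not require $g$ to lie in the support of $w_{t,0}$.

## Appendix C. Proof of Theorem 1c

Let $\phi^*$ attain OPT. For each $t$, let $g_t$ consist of $\phi^*$ and its best head on $P_t$, and let $\Delta_t$ be the corresponding quantity in part (b). Since $W_t(g_t)\le|\Psi|G_t(\phi^*)$, Jensen's inequality and parts (a) and (b) give
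$$2^{n\mathbb E\Delta_\tau}\le1+|\Psi|\,\mathbb EG_\tau(\phi^*)\le7|\Psi|.\tag{1}$$
The task $P_t$ is independent of $\rho_t$, so $(P_\tau,\rho_\tau)$ and $(P,\rho_\tau)$ have the same law. Thus
$$\mathbb E\,b(P,\rho_\tau)\le\mathrm{OPT}+\frac{1+\log_2(7|\Psi|)}n.$$
Given $P$ and $\rho_\tau$, the list misses $\{\phi:R_P(\phi)\le b(P,\rho_\tau)\}$ with probability at most $(1-2^{-n}/n)^m\le e^{-n}\le1/n$. This proves the bound for the list.

Now condition on $P$ and $\mathcal L$, and let $\hat L$ be the downstream empirical risk. The expected excess of the empirical minimizer over the best member of $\mathcal L\times\Psi$ is at most $\mathbb E\max_g(L_P(g)-\hat L(g))$. By Hoeffding's lemma, this is at most $\sqrt{\ln(m|\Psi|)/(2N)}$. ∎

## Appendix D. Proof of Theorem 2a

We use the standard facts F1–F3 of Appendix H. Norms of signed measures are $\ell_1$ norms. For a finitely supported signed measure $\mu$ over distributions, write $\mu^{(n)}=\int B^{\otimes n}\,d\mu(B)$.

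Set $\beta=400\varepsilon$ and $M=K+1$. A learner can discard examples, so it suffices to treat $n=\lfloor\ln M/(8\beta)\rfloor$. For small $c$ and large $C$,
$$\beta\le\tfrac12,\qquad n\ge\max\{3,1/\beta\},\qquad(1-\beta)^{-n}\le M^{1/4},\qquad M^{1/4}\ge\max\{56n^3,10^4\}.$$

A *mask* is a vector $s\in\{0,1\}^M$. A mask distribution $B$ is *dense* if $B(s_v=1)\ge\beta/2$ for all $v$. A coordinate $v$ is *null* for $B$ if $B(s_v=1)=0$.

**Lemma 1.** *There are finitely supported priors $\pi,\mu_0,\mu_1$ over mask distributions such that:*

1. *$\mu_0^{(n)}=\mu_1^{(n)}$.*
2. *$\pi$ is supported on dense distributions, and $\mu_0\ge\pi/4$.*
3. *Every distribution in the support of $\mu_1$ has a null coordinate.*
4. *Under either $\mu_i$, with probability at least $1-2^{-n}$, the distribution is dense or has more than $n$ null coordinates.*

**Proof.** For $H\subseteq[M]$, let $B_H$ set the coordinates in $H$ to zero and draw the others independently from $\mathrm{Ber}(\beta)$. Let $F_t=\mathbb E B_H^{\otimes n}$, where $H$ contains each coordinate independently with probability $t$.

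*Extrapolation.* The density of $F_t$ with respect to $F_0$ is $\prod_v(1+t\xi_v)$, where
$$\xi_v=(1-\beta)^{-n}\mathbf 1\{\text{all $n$ masks vanish at }v\}-1.$$
Under $F_0$, these variables are independent and centred, with variance at most $M^{1/4}$. The coefficient of $t^l$ therefore has $L^2(F_0)$ norm at most $\big(\binom Ml M^{l/4}\big)^{1/2}\le M^{5l/8}$.

Apply F1 with degree $n$, interval $[M^{-3/4}/n^2,M^{-3/4}]$ and target $0$. It gives nodes $t_i$ and weights $a_i$ with $\sum_i|a_i|\le\cosh(2n/\sqrt{n^2-1})\le5$. Terms of degree at most $n$ cancel, so
$$\Big\|F_0-\sum_ia_iF_{t_i}\Big\|\le5\sum_{l>n}M^{-l/8}\le100^{-n}.$$
At every node, $\mathbb E|H|\ge56n$, so $\Pr(|H|\le n)\le e^{-7n}$. Delete these terms from the mixtures. What remains is a signed measure $\sigma_0$ on distributions with more than $n$ null coordinates, satisfying
$$\|\sigma_0\|\le5,\qquad\|F_0-\sigma_0^{(n)}\|\le2\cdot100^{-n}.$$

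*The dense prior.* Draw $R=n^2100^n$ masks from $B_\varnothing$ and take their empirical distribution. The marginal law of $n$ draws from it is within $n^2/R=100^{-n}$ of $F_0$, by the probability of a repeated index.

Let $\pi$ be the law of this empirical distribution conditioned on two events: it is dense, and every $n$ of the masks vanish at a common coordinate. Union and Chernoff bounds show that one of these fails with probability at most
$$Me^{-\beta R/8}+R^ne^{-M^{3/4}}\le100^{-n}/2.$$
Here we used $\ln M\le8n$, $\beta\ge1/n$ and $M^{1/4}\ge56n^3$. Consequently $\|\pi^{(n)}-F_0\|\le2\cdot100^{-n}$.

*Exact correction.* The difference $\pi^{(n)}-\sigma_0^{(n)}$ is symmetric and has norm at most $4\cdot100^{-n}$. It is supported on tuples of masks that vanish at a common coordinate. By F2 it equals $\sigma_1^{(n)}$, where
$$\|\sigma_1\|\le4(6/100)^n\le2^{-n}$$
and every distribution in the support of $\sigma_1$ has a null coordinate.

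Put $\sigma=\sigma_0+\sigma_1$. Then $\sigma^{(n)}=\pi^{(n)}$, so $\sigma$ has total mass one. Since $\|\sigma\|\le6$, its positive part has mass $Z\in[1,4]$. The priors $\mu_1=\sigma^+/Z$ and $\mu_0=(\pi+\sigma^-)/Z$ have all four properties. ∎

**The environments.** A task is specified by a mask distribution $B$ and a $J\times K$ array of symbols from $[M]\cup\{0,*\}$. To generate an example, draw $s\sim B$. Then draw its entries independently from Bernoulli distributions with the following means.

| Symbol | $v\in[M]$ | $0$ | $*$ |
|---|---|---|---|
| Mean | $1/4+s_v/4$ | $1/4$ | $1/4+\beta/8$ |

Each row of the array will be a random multiset in uniformly random order. Let $U_r$ be uniform over the multisets of size $r$ from $[M]$, and let $U_r+v$ denote the result of adding the symbol $v$. There are $\binom{2K}{K}$ multisets of size $K$. Of these, $\binom{2K-1}{K-1}$, exactly half, contain a given $v\in[M]$. Hence
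$$U_K=\tfrac12(U_{K-1}+v)+\tfrac12(U_K\mid v\text{ absent}).\tag{2}$$

Let $\nu=\frac12U_K+\frac12(U_{K-1}+*)$. For each $B$ in the support of $\mu_1$, fix a null coordinate $v(B)$. In environment $Q_j$, the rows other than $j$ are independent draws from $\nu$. Independently of them, $B$ and row $j$ are drawn as follows.

| Case | Probability | Law of $B$ | Law of row $j$ given $B$ |
|---|---|---|---|
| 1 | $1/2$ | $\mu_0$ | $U_{K-1}+*$ |
| 2 | $1/4$ | $\mu_0$ | $U_{K-1}+0$ |
| 3 | $1/4$ | $\mu_1$ | $U_K$ conditioned to omit $v(B)$ |

**Upstream data carry no information about $j$.** In cases 1 and 2, the array is independent of $B$. By Lemma 1, replacing $\mu_0$ by $\mu_1$ in these cases preserves the law of $n$ examples. After this replacement, changing $0$ to $v(B)$ in case 2 leaves the task unchanged. By (2), all rows are then independent draws from $\nu$, independent of $B$. This law does not involve $j$.

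**Row $j$ is almost always optimal.** In case 2 it attains the smallest possible risk, $1/4$. In case 1 with dense $B$, every hypothesis has risk at least $1/4+\beta/8$, which its symbol $*$ attains.

By Lemma 1, except with probability $2^{-n}$, the only remaining possibility is that $B$ has more than $n$ null coordinates. Row $j$ is then optimal if it contains any of them. A uniform multiset of size $r$ over $M'$ symbols omits $h$ given symbols with probability
$$\prod_{i=0}^{h-1}\frac{M'-1-i}{M'+r-1-i}.$$
This is at most $(2/3)^h$ for $(M',r)=(K+1,K-1)$ and for $(M',r)=(K,K)$, which cover cases 1 and 3. Thus row $j$ contains a globally optimal hypothesis except with probability $2(2/3)^n$.

**The downstream sample is too small.** Let $j$ be uniform on $[J]$. Let $\mathcal E$ be the event that the downstream task is in case 2, with $B$ drawn from the component $\pi/4$ of $\mu_0$. It has probability $1/16$. On $\mathcal E$, choosing any row other than $j$ costs at least $\beta/8$.

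Let $V_j$ be the law of the downstream sample given $j$ and $\mathcal E$. Let $V_j'$ be the same law with $0$ replaced by $*$. Let $V$ be the law with $B\sim\pi$ and all rows drawn from $\nu$. Then $V\ge V_j'/2$. Given the masks and the remaining symbols, $V_j$ and $V_j'$ differ only in one Bernoulli entry per example. Therefore
$$\mathrm{KL}(V_j\|V)\le\ln2+N\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac14)\,\|\,\mathrm{Ber}(\tfrac14+\tfrac\beta8)\big)\le\ln2+N\beta^2/12.$$
The upstream data are independent of $j$ and of the downstream sample. By F3, for suitable $c$ and $C$, the learner selects row $j$ with probability at most $1/2$ given $\mathcal E$.

In $Q_j$ we have $\mathrm{OPT}\le\mathbb ER_P(j)$. The excess risk, averaged over $j$, is thus at least
$$\frac1{16}\cdot\frac12\cdot\frac\beta8-2(2/3)^n>\frac\beta{400}=\varepsilon,$$
because $n\ge1/\beta$ and $\beta$ is small. ∎

## Appendix E. Proof of Theorem 2b

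Keep $\beta=400\varepsilon$. By Appendix D, we may assume $n\ge k/(8\beta)$. Put
$$u=\frac{k}{n\beta^2},\qquad\theta=\frac{\beta u^{2/3}}{100},\qquad r=\left\lfloor\frac{ku^{1/3}}{80}\right\rfloor.$$
We have $u\le8/\beta$, and $u$ is large when $c$ is small. For suitable $c$ and $C$ it follows that
$$\beta\le\theta\le\tfrac14,\qquad r\ge\max\{10k,16en\theta^2\},\qquad n\le K,\qquad T\le2^{r/2}\ln J.$$

Apply F1 with degree $r$, interval $[0,\theta]$ and target $-\beta$. The resulting signed measure $a$ has total mass one and norm at most $e^{2r\sqrt{\beta/\theta}}\le K^{1/4}$. Define probability measures
$$\alpha_0=\frac{\delta_0}2+\frac{|a|}{2\|a\|},\qquad\alpha_1=\alpha_0+\frac{\delta_{-\beta}-a}{K}.$$

A task has independent entries $z_{j',h}\sim\mathrm{Ber}(1/2+x_{j',h})$. In $Q_j$, the offsets $x_{j',h}$ are independent, with law $\alpha_1$ in row $j$ and $\alpha_0$ elsewhere. We compare $Q_j$ with the environment that uses $\alpha_0$ everywhere.

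**Upstream divergence.** Let $A_i=\int\mathrm{Ber}(1/2+x)^{\otimes n}d\alpha_i(x)$. Relative to the uniform law, the density of $\mathrm{Ber}(1/2+x)^{\otimes n}$ is a polynomial in $x$. Its coefficients are orthogonal, and the $l$th has squared norm $4^l\binom nl$. The first $r$ moments of $\alpha_0$ and $\alpha_1$ agree, so
$$\|A_1-A_0\|\le2K^{-3/4}\Big(\sum_{l>r}(4en\theta^2/l)^l\Big)^{1/2}\le2K^{-3/4}2^{-r}.$$
Every outcome has probability at least $4^{-n}$ under both laws. Hence
$$\mathrm{KL}(A_1\|A_0)\le\sum(A_1-A_0)\ln(A_1/A_0)\le n\ln4\,\|A_1-A_0\|.$$
Summing over $K$ entries and $T$ tasks gives at most $3TnK^{1/4}2^{-r}\le(\ln J)/8$.

**Downstream divergence.** Split off $\delta_{-\beta}/K$ from $\alpha_1$ and $\delta_0/K$ from $\alpha_0$. By the chain rule and data processing, one entry contributes at most
$$\frac{4N\beta^2}{K}+\mathrm{KL}\big(\alpha_0-a/K\,\big\|\,\alpha_0-\delta_0/K\big).$$
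The two measures in the last term have equal mass. Also $|a-\delta_0|\le2\|a\|\alpha_0$ and $\alpha_0-\delta_0/K\ge\alpha_0/2$. Bounding KL by $\chi^2$, that term is at most $8\|a\|^2/K^2$. The whole row therefore contributes at most $4N\beta^2+8/\sqrt K$.

By F3, the learner finds a uniformly random $j$ with probability at most $1/2$. Row $j$ has an entry of risk $1/2-\beta$ with probability at least $1-1/e$. It has an entry of risk at most $1/2$ except with probability $2^{-K}$. All entries in other rows have risk at least $1/2$. The average excess risk is at least
$$\beta(1/2-1/e)-2^{-K}>\varepsilon.\qquad\blacksquare$$

## Appendix F. Proof of Theorem 3

It suffices to obtain excess risk $O(\varepsilon)$ and rescale. Fix $\phi^*$ with $\mathbb ER_P(\phi^*)\le\mathrm{OPT}+\varepsilon$.

Split each upstream sample into parts of sizes $n_0$ and $n_1$. From the inputs in the first part we will construct $K$ candidate heads for every $\phi$, with $2^d\le K\le\varepsilon^{-O(d)}$. For every $P$ and $\phi$ they will satisfy
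$$\mathbb E\min_{\text{candidates }\psi}L_P(\phi,\psi)\le R_P(\phi)+\varepsilon.\tag{3}$$
Set $n_1=\lceil(\log_2K+6)/\varepsilon\rceil$. Run steps 1–3 of Algorithm 1 on the second parts, using these candidates and a finite set $\Phi_0$ of representations.

Every candidate for $\phi$ has risk at least $R_P(\phi)$, so Appendix B applies conditionally on the first part. Suppose $\mathbb EG_\tau(\phi^*)\le8$. Then (1) holds with right side $9K$, and Appendix C together with (3) gives
$$\mathbb E\min_{\phi\in\mathcal L}R_P(\phi)\le\mathrm{OPT}+3\varepsilon.$$
By Sauer's lemma, $\mathcal L\times\Psi$ has VC dimension $O(d+\log|\mathcal L|)=O(n_1)$. Empirical risk minimization over a class of VC dimension $v$ has expected excess risk $O(\sqrt{v/N})$, so $N=O(n_1/\varepsilon^2)$ suffices. It remains to construct the candidates and $\Phi_0$.

**Part (a).** Take $\Phi_0=\Phi$, so Theorem 1(a) bounds the score. Keep one head for each labelling of the $n_0$ represented inputs, repeating heads to reach $K=\lceil(en_0/d)^d\rceil$. By F4, with $n_0=O(d\log(1/\varepsilon)/\varepsilon)$, the representative of any fixed head disagrees with it on mass at most $\varepsilon/2$, except with probability $\varepsilon/2$. This proves (3).

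**Part (b): candidate heads.** Take $n_0=\lceil(d+1)/\varepsilon\rceil$ and write $\tilde x=(\phi x,1)$. For a nonempty $I\subseteq[n_0]$ with $|I|\le d+1$, let $A_I$ have rows $\tilde x_i$, $i\in I$. For each $y\in\{\pm1\}^I$, include the head
$$x\mapsto\operatorname{sign}\big\langle A_I^\top\operatorname{adj}(A_IA_I^\top)y,\ \tilde x\big\rangle.\tag{4}$$
There are $K\le(4e/\varepsilon)^{d+1}$ candidates.

To prove (3), we use the support vector argument of [19]. Label the inputs by any fixed halfspace. Let $v$ have minimum norm subject to $y_i\langle v,\tilde x_i\rangle\ge1$ for all $i$. These constraints are feasible after slightly shifting and rescaling that halfspace.

The optimality conditions and Carathéodory's theorem express $v$ as a positive combination of linearly independent active vectors $y_i\tilde x_i$, $i\in I$. Thus $v=A_I^\top(A_IA_I^\top)^{-1}y_I$, which defines one of the heads (4). Removing a point outside $I$ leaves $v$ unchanged. Applying this to $n_0+1$ exchangeable inputs shows that the expected disagreement with the fixed halfspace is at most $(d+1)/(n_0+1)\le\varepsilon$.

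**Part (b): finitely many representations.** The *table* of $\phi$ on a task sample is the $n_1\times K$ array of its candidates' predictions. Each entry is the sign of a polynomial of degree at most $2d+2$ in the $dD$ entries of $\phi$. By F5, the number of possible collections of tables on $T'\ge D$ samples is at most
$$\Pi(T')=(100\,T'n_1K/D)^{dD}.$$

Use $T_0=C_1dDn_12^{n_1}$ preliminary tasks, where $C_1$ is a large integer constant. Let $\Phi_0$ contain one representation for each collection of tables on these tasks. Then $\ln|\Phi_0|=O(dDn_1)$.

Let $\phi'\in\Phi_0$ represent $\phi^*$. Apply F4, with threshold $2^{-n_1}$, to the events that the table of a representation differs from that of $\phi^*$. Its failure probability is at most $2^{-n_1}$ for large $C_1$. Hence the tables of $\phi'$ and $\phi^*$ differ on a fresh task sample with overall probability at most $2\cdot2^{-n_1}$.

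Run the algorithm on $\lceil2^{n_1}\ln\Pi(T_0)\rceil$ fresh tasks. The score $G_t(\phi)$ is defined for every $\phi\in\Phi$, depends on $\phi$ only through its table, and is at most $2^{n_1}$. Therefore
$$\mathbb EG_\tau(\phi^*)\le\mathbb EG_\tau(\phi')+2\le8.$$
The total number of tasks is $D\,2^{O(n_1)}$. ∎

## Appendix G. Proof of Theorem 4

Take $n=\lceil\log_2(7|\Psi|)/(\eta\varepsilon)\rceil$, and replace each inner factor by $1+\eta(\bar\ell-\ell)$. Theorem 1(a) is unchanged.

Fix the downstream task $P$ and the prior $\rho_\tau$. Let $g$ consist of an optimal representation and its best head on $P$. For the analysis only, process a stream of examples from $P$ as follows, starting from $\rho_\tau$ times the uniform law on heads. At state $w$, put $X=\sum_{g'}w(g')\ell(g';z)-\ell(g;z)$. Accept $z$ with probability $(1+\eta X)/2$, and update $w$ only on accepted examples.

Let $D_i=L_P(w)-L_P(g)$ just before the $i$th acceptance. That accepted example has conditional density $(1+\eta X)/(1+\eta D_i)$ with respect to $P$. Consequently,
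$$\mathbb E\prod_{i=1}^n(1+\eta D_i)=\mathbb E_{P^{\otimes n}}W(g).$$
For $\Delta=\max\{0,\min_{i\le n}D_i\}$, this gives $\mathbb E2^{\eta n\Delta}\le1+\mathbb E_{P^{\otimes n}}W(g)$. Averaging as in (1) yields $\mathbb E\Delta\le\varepsilon$.

Each acceptance probability is at least $1/4$. The first $8n$ examples thus contain $n$ acceptances except with probability $e^{-n/4}\le\varepsilon$. For a string $s\in\{0,1\}^{8n}$ of decisions, let $F(s)$ be the smallest risk among the states it visits. For the random string above, $\mathbb EF\le\mathrm{OPT}+2\varepsilon$.

Condition on $P$, $\rho_\tau$ and these $8n$ examples. By Markov's inequality, the set $\mathcal A$ of strings with $F$ at most its conditional mean plus $\varepsilon$ has probability at least $\varepsilon/2$. Each decision has conditional probability in $[(1-\eta)/2,(1+\eta)/2]$. The density of the string with respect to the uniform law therefore has second moment at most $(1+\eta^2)^{8n}$. By Cauchy–Schwarz, $\mathcal A$ has uniform measure at least $\varepsilon^2e^{-8\eta^2n}/4$.

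The learner, which does not know $g$, runs $\lceil4\varepsilon^{-3}e^{8\eta^2n}\rceil$ uniformly random strings on its first $8n$ downstream examples. It misses $\mathcal A$ with probability at most $e^{-1/\varepsilon}\le\varepsilon$. It then selects the best visited state using $O((\eta^2n+\log(n/\varepsilon))/\varepsilon^2)$ fresh examples, and draws $\hat g$ from that state. The excess risk is at most $4\varepsilon$. Since $\eta\ge\varepsilon$, the total number of examples has the stated order. Rescaling $\varepsilon$ completes the proof. ∎

## Appendix H. Note on Standard Tools

**F1 (Chebyshev extrapolation).** Let $x$ lie at distance $h>0$ from an interval of length $L$. For every $r\ge1$, there are $r+1$ nodes $x_i$ in the interval and weights $a_i$ such that $p(x)=\sum_ia_ip(x_i)$ for all polynomials of degree at most $r$, and
$$\sum_i|a_i|\le\cosh\big(2r\sqrt{h/L}\big).$$
Indeed, interpolate at the extrema of the Chebyshev polynomial $T_r$, rescaled to the interval. The Lagrange weights alternate in sign, so their absolute sum is $T_r(1+2h/L)$. Now use $\operatorname{arccosh}(1+y)\le\sqrt{2y}$.

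**F2 (Polarization; see [12]).** The symmetrization of the point mass at $(s_1,\dots,s_n)$ equals
$$\sum_{\varnothing\ne I\subseteq[n]}(-1)^{n-|I|}\frac{|I|^n}{n!}\Big(\frac1{|I|}\sum_{i\in I}\delta_{s_i}\Big)^{\otimes n}.$$
This follows by inclusion–exclusion. The coefficients have absolute sum at most $(2e)^n\le6^n$.

**F3 (Fano's inequality).** Let $j$ be uniform on $[J]$, and let the data have law $V_j$. For every reference law $V$, any estimator of $j$ succeeds with probability at most $(\max_j\mathrm{KL}(V_j\|V)+\ln2)/\ln J$.

**F4 (Double sampling [5]).** Let a family of events have growth function at most $\Pi$, and draw $q\ge8/\delta$ independent points. The probability that the sample misses some event of mass greater than $\delta$ is at most $2\Pi(2q)2^{-\delta q/2}$.

**F5 (Warren's bound; see [11]).** For $s\ge v$, a collection of $s$ real polynomials of degree at most $q$ in $v$ variables has at most $(8eqs/v)^v$ sign patterns in $\{-,0,+\}^s$.
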